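\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Causal Discovery without Sparsity between Tiers:\\
Optimal Sample Sizes in Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard high-dimensional guarantees for causal discovery require a sparse graph. This is hard to justify when each measurement depends weakly on much of a person's history. We show that tiered background knowledge removes the need for sparsity between tiers, and we determine the cost in observations. We consider linear Gaussian models with a fixed number $T$ of known tiers of $p$ variables each, a well-conditioned covariance matrix, and bounded degree within tiers. Any number of edges may join different tiers. The target is the restricted equivalence class of the graph that remains when weak cross-tier edges are deleted. Under a strong faithfulness condition with a margin $\lambda$ between $p^{-1/3}$ and a small constant, the minimax sample size is, up to constant factors,
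\[
p\left(\frac{\log p}{p\lambda^2}\right)^{1/2^{T-1}},
\]
and a polynomial-time algorithm attains it. For fixed $\lambda$, two, three and four tiers thus give the exponents $1/2$, $3/4$ and $7/8$ of $p$. We also obtain minimax rates for the effects of one tier on another, without faithfulness. Detailed knowledge of the tiers is essential. If three consecutive tiers are merged, then for every $\gamma>0$ there is a fixed edge strength at which no procedure can reliably decide a given later adjacency from $p^{1-\gamma}$ observations, although that adjacency remains identified.
\end{abstract}

\section{Introduction}

A cohort study records many variables in a few waves, and a later wave cannot cause an earlier one. This \emph{tiered background knowledge} is an obvious resource when a causal directed acyclic graph (DAG) is to be estimated from the data. With perfect information on conditional independence it orients edges that would otherwise stay undirected \cite{bang2023}. For finite samples, Bang, Witte, Foraita and Didelez \cite{bang2024} studied the tiered PC (tPC) algorithm, a version of the PC algorithm \cite{spirtes} that never conditions on the future. In their simulations, finer tiers improved the recovery of adjacencies as well as of directions. Their work raises two questions. What is the most efficient use of the tiers? And do finer tiers merely repair weaknesses of the PC algorithm, or do they lower the sample size that the best possible method needs?

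The available theory mainly concerns sparse graphs. High-dimensional consistency of the PC algorithm is proved for neighbourhoods much smaller than the sample size \cite{kalisch}, and it is argued in \cite{bang2024} that the tPC algorithm inherits this property. Shojaie and Chen \cite{shojaie} exploit tiers by conditioning on earlier ones, using variable selection in high dimensions. Between waves, however, sparsity is doubtful. A health outcome may accumulate small effects of a large part of a person's history. None of these effects need be detectable, yet together they can confound a later relation substantially.

In this paper we answer both questions for well-conditioned linear Gaussian models that are sparse \emph{within} tiers and may be dense \emph{between} them. Suppose that there are $T$ tiers of $p$ variables, with $T$ fixed, and that the edges of interest are strongly faithful with a small fixed margin. We show that these edges can be recovered, up to the usual equivalence, from about $p^{1-2^{1-T}}$ observations, and that no method can do with a smaller order. A variable may therefore have far more parents than there are individuals in the study. Each additional wave halves the distance between the exponent and one. We then keep the distributions unchanged and withhold the boundaries between three consecutive tiers. The exponent needed for a later adjacency now tends to one as the margin decreases. Finer tiers can thus save a power of $p$ in sample size, even when optimal methods are compared.

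The closest results concern dense regression. Dicker \cite{dicker} and Verzelen and Gassiat \cite{verzelen} estimate a residual variance at the rate $\sqrt p/n$ when the precision matrix of the regressors is known or can be estimated well. Bradic, Fan and Zhu \cite{bradic} treat a single coefficient when the corresponding row of that matrix is sparse. These results essentially cover the estimation problems that arise with two tiers. From the third tier on, the precision matrix of the past is itself dense and unknown. For a general unknown covariance matrix, consistent estimation of the residual variance is impossible when $n$ is polynomially smaller than $p$ \cite{verzelen,kong}, although Kong and Valiant \cite{kong} achieve any fixed accuracy with $o(p)$ observations. Another recent approach replaces sparsity by conditions related to effective dimension \cite{lin}.

Our upper bounds use unbiased estimates of matrix products as in \cite{kong}, an idea related to higher-order influence functions \cite{robins}. What the tiers add is an exact product formula of bounded length. To our knowledge, the resulting rates for three or more tiers, the matching lower bounds, and the separation between detailed and partial knowledge are new.

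Section \ref{sec:concepts} sets out the model and the assumptions. Section \ref{sec:alg} describes the algorithm and its guarantees. Section \ref{sec:opt} gives the lower bounds and compares levels of background knowledge, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Basic Concepts}\label{sec:concepts}

\subsection{Graphs and tiered background knowledge}

Let $\D$ be a DAG with node set $\V$. A \emph{tiered ordering} is a map $\tau:\V\to\{1,\dots,T\}$. We write $\V_t$ for tier $t$ and $\V_{<t}$ for the union of the earlier tiers, and we assume that each tier has $p$ nodes. The DAG \emph{encodes} $\tau$ if no edge points to an earlier tier. An edge between different tiers is a \emph{cross-tier edge}. A triple $\langle A,W,B\rangle$ is \emph{unshielded} if $W$ is adjacent to $A$ and $B$ and these two are not adjacent. It is a \emph{v-structure} if, in addition, $A\to W\leftarrow B$.

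The DAGs that are Markov equivalent to $\D$ and encode $\tau$ form a \emph{restricted equivalence class}. It is represented by the \emph{tiered MPDAG} (maximally oriented partially directed acyclic graph). This graph has the skeleton of $\D$, and an edge is directed exactly when all members of the class agree on its direction. It is obtained from the skeleton by orienting the v-structures and the cross-tier edges and then applying Meek's four rules until nothing changes \cite{meek,bang2024}.

We observe $n$ independent copies of a vector $\X\sim\mathcal N(0,\Sigma)$ generated by
\[
X_B=\sum_{A\in\mathrm{pa}_{\D}(B)}b_{AB}X_A+\varepsilon_B,\qquad B\in\V,
\]
with independent centred Gaussian errors. We put $b_{AB}=0$ if $A$ is not a parent of $B$. Fix $\kappa>1$ and an integer $q\ge1$. Let $\M(\tau)$ be the class of such models in which $\D$ encodes $\tau$ and
\begin{itemize}
\item[(A1)] the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
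\item[(A2)] each node is adjacent to at most $q$ nodes of its own tier.
\end{itemize}
The number of cross-tier edges is unrestricted, and they may skip tiers.

Throughout, $T$, $\kappa$ and $q$ are fixed and known, and $p$ is sufficiently large. Positive constants $c,C$ depend only on $T,\kappa,q$ unless stated otherwise, and may change from line to line.

\subsection{Adjusting for the past}

For $s<t$ we define three $p\times p$ matrices:
\begin{itemize}
\item $\Psi_t$ is the conditional covariance matrix of tier $t$ given $\V_{<t}$;
\item $\Theta_{st}$ holds the coefficients of tier $s$ when tier $t$ is regressed on tiers $1,\dots,s$;
\item $\Gamma_{st}$ holds the coefficients of tier $s$ when tier $t$ is regressed on tiers $1,\dots,t-1$.
\end{itemize}
The rows of $\Theta_{st}$ and $\Gamma_{st}$ are indexed by $\V_s$. The matrix $\Theta_{st}$ is the total effect on tier $t$ of a joint intervention on tier $s$. The matrix $\Gamma_{st}$ is the direct effect, with the intermediate tiers held fixed.

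Call $(A,B,\bS)$ \emph{admissible} if $A\ne B$, $\tau(A)\le\tau(B)=t$, $\bS\subseteq\V_t\setminus\{A,B\}$ and $|\bS|\le q$. Let $\beta(A,B\mid\bS)$ be the coefficient of $X_A$ when $X_B$ is regressed on the variables in $\V_{<t}\cup\bS\cup\{A\}$. Write $\Psi=\Psi_t$ and, if $\tau(A)<t$, $\Gamma=\Gamma_{\tau(A)t}$. Partitioned regression gives
\begin{equation}\label{eq:beta}
\beta(A,B\mid\bS)=
\begin{cases}
\dfrac{\Psi_{AB}-\Psi_{A\bS}\Psi_{\bS\bS}^{-1}\Psi_{\bS B}}
{\Psi_{AA}-\Psi_{A\bS}\Psi_{\bS\bS}^{-1}\Psi_{\bS A}}&\text{if }\tau(A)=t,\\[3ex]
\Gamma_{AB}-\Gamma_{A\bS}\Psi_{\bS\bS}^{-1}\Psi_{\bS B}&\text{if }\tau(A)<t.
\end{cases}
\end{equation}

\begin{example}[Dense confounding]\label{ex:dense}
Let tier 1 consist of independent standard normal variables $Z_1,\dots,Z_p$. In tier 2, let $X_A$ and $X_B$ each equal $p^{-1/2}\sum_iZ_i$ plus its own standard normal error. The nodes $A$ and $B$ are not adjacent. Nevertheless, their partial correlation given at most half of the $Z_i$ is at least $1/3$, and every separating set contains all of tier 1. For $n\le p$, the usual partial correlation test cannot be carried out for any such set. On the other hand,
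\[
(\Psi_2)_{AB}=\Cov(X_A,X_B)-\sum_{i=1}^p\Cov(X_A,Z_i)\Cov(Z_i,X_B).
\]
If the two factors in each term are estimated from different individuals, the result is unbiased and has standard deviation of order $\sqrt p/n$.
\end{example}

\subsection{Strong edges and faithfulness}

The edges in Example \ref{ex:dense} have coefficients $p^{-1/2}$, which are smaller than the sampling error when $n\ll p$. Our aim is to adjust for such edges and to recover the others.

\begin{definition}[Strong graph]
For $\lambda>0$, the strong graph $\D_\lambda$ is obtained from $\D$ by deleting every cross-tier edge $A\to B$ with $|b_{AB}|\le\lambda/4$.
\end{definition}

Let $\M_\lambda(\tau)$ consist of the models in $\M(\tau)$ that also satisfy the following condition.
\begin{itemize}
\item[(A3)] For admissible $(A,B,\bS)$ we have $|\beta(A,B\mid\bS)|\ge\lambda$ in each of two cases:
\begin{itemize}
\item[(i)] $A$ and $B$ are adjacent in $\D_\lambda$;
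\item[(ii)] $\D_\lambda$ has an unshielded triple $\langle A,W,B\rangle$ with $\tau(W)=\tau(B)$, and either it is a v-structure and $W\in\bS$, or it is not a v-structure and $W\notin\bS$.
\end{itemize}
\end{itemize}
This is a version of restricted strong faithfulness \cite{uhler} for regressions that contain the whole past; compare the layering-adjacency-faithfulness of \cite{shojaie}. It excludes cross-tier coefficients with absolute value strictly between $\lambda/4$ and $\lambda$.

The tiered MPDAG of $\D_\lambda$ has the same within-tier adjacencies as $\D$, and each of its directed edges is an edge of $\D$. If no edge is deleted, it is the usual target of the tPC algorithm.

\section{The sweeping tPC algorithm}\label{sec:alg}

We extend Example \ref{ex:dense} by sweeping out one tier at a time. Put $K_t=\Psi_t^{-1}$. If $b_{tt}$ is the matrix of coefficients within tier $t$ and $\Omega_t$ is the diagonal matrix of its error variances, then $K_t=(I-b_{tt})\Omega_t^{-1}(I-b_{tt})^\top$. By (A2), each row of $K_t$ has at most $q^2+1$ nonzero entries, however dense the past is.

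We pad blocks with zeros to size $Tp\times Tp$, and let $\Pi_t$ be the coordinate projection on tier $t$. Let $\Sigma^{(t)}$ be the conditional covariance matrix of $\X$ given $\V_{<t}$. Then $\Sigma^{(1)}=\Sigma$, and
\begin{equation}\label{eq:sweep}
\begin{aligned}
\Sigma^{(t+1)}&=\Sigma^{(t)}-\Sigma^{(t)}K_t\Sigma^{(t)},&
\Psi_t&=\Pi_t\Sigma^{(t)}\Pi_t,\\
\Theta_{st}&=K_s\Sigma^{(s)}\Pi_t,&
\Gamma_{st}&=\Theta_{st}-\sum_{s<u<t}\Theta_{su}\Gamma_{ut}.
\end{aligned}
\end{equation}
The last identity follows by projecting the regression of tier $t$ on its past onto tiers $1,\dots,s$. The others are the usual formulas for Gaussian conditioning.

Expanding \eqref{eq:sweep} writes each of $\Psi_t,\Theta_{st},\Gamma_{st}$ as a signed sum of boundedly many products
\begin{equation}\label{eq:word}
F_0\,\Sigma\,F_1\,\Sigma\cdots\Sigma\,F_l ,
\end{equation}
where each $F_j$ is some $K_u$ or $\Pi_u$. A sweep doubles the largest number of factors $\Sigma$. Hence $l$ is at most the \emph{order} $d$ of the matrix, defined by
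\begin{equation}\label{eq:order}
d(\Psi_t)=2^{t-1},\qquad d(\Theta_{st})=2^{s-1},\qquad
d(\Gamma_{st})=\sum_{u=s}^{t-1}2^{u-1}=2^{t-1}-2^{s-1}.
\end{equation}
The following algorithm estimates these products. Its orientation phases follow those of the tPC algorithm.

\subsubsection*{The sweeping tPC algorithm}
\begin{itemize}
\item[(I)] Split the data into $T+1$ folds, and each fold into $2^{T-1}$ subsamples, all of equal size. For $t=1,\dots,T$, compute $\widehat\Psi_t$ from the expansion of $\Psi_t$: replace each $K_u$ by $\widehat K_u$, and replace the $j$th factor $\Sigma$ in each product by the second-moment matrix of subsample $j$ of fold $t$. Obtain $\widehat K_t$ from $\widehat\Psi_t$ by sparse inversion (Appendix \ref{app:inv}). Finally, compute all $\widehat\Theta_{st}$ and $\widehat\Gamma_{st}$ in the same way from the last fold.
\item[(II)] For every admissible $(A,B,\bS)$ compute $\widehat\beta(A,B\mid\bS)$ from \eqref{eq:beta}. Call $\bS$ a separating set for the pair $\{A,B\}$ if $|\widehat\beta(A,B\mid\bS)|\le\lambda/2$. Join the pairs that have no separating set.
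\item[(IIIa)] Orient an unshielded triple $\langle A,W,B\rangle$ with $\tau(W)=\max(\tau(A),\tau(B))$ as a v-structure if $W$ lies in no separating set for $\{A,B\}$.
\item[(IIIb)] Direct every cross-tier edge towards the later tier.
\item[(IV)] Apply Meek's rules 1--4.
\end{itemize}
If a step is undefined, the algorithm stops with an arbitrary output. For fixed $T$ and $q$, the running time is polynomial in $n$ and $p$.

\subsection{Accuracy of the adjustment}

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and put
\[
r_d=\sqrt{\frac{\log p}{n}}\,\Bigl(1+\frac pn\Bigr)^{(d-1)/2}.
\]

\begin{theorem}\label{thm:est}
Let $n\ge C\log p$. For every model in $\M(\tau)$, with probability at least $1-1/p$, phase (I) estimates each of the matrices $\Psi_t$, $\Theta_{st}$ and $\Gamma_{st}$ with error at most $Cr_d$ in $\|\cdot\|_{\max}$, where $d$ is its order \eqref{eq:order}.
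\end{theorem}

The proof is given in Appendix \ref{app:est}. It uses no form of faithfulness.

\subsection{Statistical consistency}

Define
\[
n^*=p\left(\frac{\log p}{p\lambda^2}\right)^{1/2^{T-1}}.
\]

\begin{theorem}\label{thm:rec}
Let $p^{-1/3}\le\lambda\le1$ and $n\ge Cn^*$. For every model in $\M_\lambda(\tau)$, the sweeping tPC algorithm returns the tiered MPDAG of $\D_\lambda$ with probability at least $1-1/p$.
\end{theorem}

The proof is given in Appendix \ref{app:rec}. For $T=1$ we obtain the familiar sample size $\lambda^{-2}\log p$ for graphs of bounded degree. For every fixed $T$, the sample size $n^*$ is polynomially smaller than $p$.

\section{Optimality and the value of background knowledge}\label{sec:opt}

\subsection{Lower bounds}

The doubling in \eqref{eq:order} could be an artefact of sweeping. The next result shows that it is not. It applies to all procedures, whatever their running time, and these may use $\tau,\kappa,q$ and $\lambda$.

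\begin{theorem}\label{thm:low}
\leavevmode
\begin{itemize}
\item[(a)] Fix $\gamma\in(0,1)$ and one of the matrices $\Psi_t,\Theta_{st},\Gamma_{st}$, of order $d$. There is $c>0$, depending also on $\gamma$, such that the following holds for large $p$ and $n\le p^{1-\gamma}$. For every estimator there is a model in $\M(\tau)$ under which its error in $\|\cdot\|_{\max}$ is at least $c\min(1,r_d)$ with probability at least $3/4$.
\item[(b)] There are $\lambda_0,c>0$ such that the following holds for $p^{-1/3}\le\lambda\le\lambda_0$ and $n\le cn^*$. For every procedure there is a model in $\M_\lambda(\tau)$ under which it fails to return the tiered MPDAG of $\D_\lambda$ with probability at least $3/4$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:low}. Theorems \ref{thm:rec} and \ref{thm:low}(b) determine the minimax sample size up to constant factors. The next example shows where the exponent comes from.

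\begin{example}[Three waves]\label{ex:chain}
Let $X_A,h_1,h_2,h_3,X_B$ be jointly Gaussian, with only consecutive variables correlated. Assign them to tiers $3,1,2,1,3$. The variables $h_1$ and $h_3$ are independent, so there is no edge within tier 1. Adjusting for $h_1,h_2,h_3$ changes the covariance of $X_A$ and $X_B$ by a multiple of the product of all four correlations.

Now hide each $h_i$ as an unknown linear combination of many variables in its tier. To learn the sign of the adjustment, one has to follow the chain through three hidden directions, and each costs a factor of order $n/p$ in information. What remains is of order $n(n/p)^3$, which gives the threshold $p^{3/4}$. With four waves we use the tiers $4,1,2,1,3,1,2,1,4$ and obtain $p^{7/8}$. These sequences are the elimination orders of cyclic reduction for tridiagonal systems \cite{buzbee}.
\end{example}

\subsection{Partial and detailed background knowledge}

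Let $s\ge1$ and $s+2<t\le T$. Suppose that we know all tiers except that $\V_s,\V_{s+1},\V_{s+2}$ are given only through their union. Call this coarser ordering $\tau'$. Let $\M'_\lambda$ be the union of the classes $\M_\lambda(\tau)$ over all $\tau$ that split the merged tier into three tiers of size $p$.

Fix distinct $A,B\in\V_t$. Their past is known under $\tau'$, so the coefficients $\beta(A,B\mid\bS)$ and $\beta(B,A\mid\bS)$ are determined by the distribution. The two nodes are adjacent exactly when none of these coefficients vanishes (see Appendix \ref{app:rec}). With unlimited data, the missing boundaries are therefore irrelevant to this adjacency.

\begin{theorem}\label{thm:coarse}
For every $\gamma\in(0,1)$ there is $\lambda_\gamma>0$ such that the following holds for each fixed $\lambda\in(0,\lambda_\gamma]$, all large $p$ and all $n\le p^{1-\gamma}$. Every procedure that uses the data and $\tau'$ to decide whether $A$ and $B$ are adjacent errs with probability at least $2/5$ under some model in $\M'_\lambda$.
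\end{theorem}

The proof is given in Appendix \ref{app:coarse}. The lower bounds for general covariance matrices in \cite{verzelen,kong} do not suffice here, because every model in $\M'_\lambda$ must split into sparse tiers. We show that a hard model can be given this structure by a change that the data cannot detect.

Take $\gamma<2^{1-T}$, a small fixed $\lambda$ and $n=\lfloor p^{1-\gamma}\rfloor$. An analyst who is told $\tau$ recovers the whole tiered MPDAG of $\D_\lambda$ with probability tending to one, uniformly over $\M'_\lambda$. An analyst who is told only $\tau'$ cannot reliably decide one prespecified adjacency.

\section{Discussion}\label{sec:disc}

For the models considered here, an optimal way to exploit tiers is to sweep them out in order, inverting only the sparse structure within each. No selection of relevant past variables is needed. Theorem \ref{thm:coarse} gives a counterpart, valid for all procedures, of the empirical finding in \cite{bang2024} that detailed knowledge helps with the skeleton.

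The orders \eqref{eq:order} also distinguish between causal questions. Total effects of the first tier have order one, however late the outcome. Its direct effects on tier $t$ have order $2^{t-1}-1$. With dense intermediate waves, showing that an early exposure acts only indirectly can therefore take far more data than showing that it acts at all.

The results have several limitations. They assume linearity, Gaussian errors, causal sufficiency and tiers of equal size. Weak cross-tier edges are adjusted for but not recovered, and orientations that rest only on such edges are lost. The constants deteriorate quickly with $T$, and $\lambda_0$ may be very small. Some dependence of this kind is to be expected, since at a fixed accuracy the approximation of \cite{kong} gives an exponent that does not depend on $T$. We make no claim about performance at the dimensions of present cohort studies.

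Finally, our proof of Theorem \ref{thm:coarse} needs three merged tiers, and we do not know whether two suffice. It would also be useful to find the optimal orders when further knowledge forbids edges that skip many waves.

\section*{Appendix}
\appendix

\section{Notation and standard facts}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$.
\begin{itemize}
\item[(F1)] For an $N\times N'$ standard Gaussian matrix with $N\ge N'$, all singular values lie within $C(\sqrt{N'}+x)$ of $\sqrt N$ with probability at least $1-2e^{-x^2}$ \cite{vershynin}.
\item[(F2)] For a standard Gaussian vector $g$ and symmetric $F$, the form $g^\top Fg$ has variance $2\|F\|_F^2$. It deviates from its mean by $x$ or more with probability at most $2\exp\{-c\min(x^2/\|F\|_F^2,\,x/\|F\|)\}$ \cite{vershynin}.
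\item[(F3)] $\TV^2\le1-e^{-\KL}\le\KL$ and $\TV^2\le\chi^2$ \cite{tsybakov}. For centred Gaussian laws whose covariance matrices $\Sigma_1,\Sigma_2$ have eigenvalues in $[1/4,4]$, we have $\KL\le C\|\Sigma_1-\Sigma_2\|_F^2$.
\item[(F4)] A standard $n\times n$ Wishart matrix $W$ with $f\ge n$ degrees of freedom has density proportional to $\det(W)^{(f-n-1)/2}e^{-\tr W/2}$ on $W\succ0$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{f-n+1}$ \cite{muirhead}.
\item[(F5)] Let $f_0,f_1,f_2$ be centred Gaussian densities with covariance matrices $\Sigma_0$, $\Sigma_0+D_1$, $\Sigma_0+D_2$, where $\|\Sigma_0^{-1}\|\,\|D_i\|<1$. Then $\int f_1f_2/f_0=\det(I-\Sigma_0^{-1}D_1\Sigma_0^{-1}D_2)^{-1/2}$. This is a Gaussian integral; see \cite{caizhou} for its use in lower bounds.
\end{itemize}

\section{Sparse inversion}\label{app:inv}

We use a thresholded version of the CLIME estimator \cite{clime}. Put $q'=q^2+1$ and $L=\kappa\sqrt{q'}$. The input is a $p\times p$ matrix $\widehat\Psi_t$ and a tolerance $\epsilon$. For each coordinate vector $e_j$, minimise $\|v\|_1$ subject to $\|\widehat\Psi_tv-e_j\|_\infty\le L\epsilon$. Set to zero all entries of the minimiser with absolute value at most $2L^2\epsilon$, and take the result as column $j$ of $\widehat K_t$. In phase (I) we use $\epsilon=c_tr_{2^{t-1}}$, with the constants $c_t$ from Appendix \ref{app:est}.

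\begin{lemma}\label{lem:inv}
If $\|\widehat\Psi_t-\Psi_t\|_{\max}\le\epsilon$, then $\|\widehat K_t\|\le q'L$ and $\|\widehat K_t-K_t\|\le4q'L^2\epsilon$.
\end{lemma}

\begin{proof}
The argument is that of \cite{clime}. As a Schur complement of a principal submatrix of $\Sigma$, the matrix $\Psi_t$ has eigenvalues in $[1/\kappa,\kappa]$. So the rows and columns of $K_t$ have $\ell_1$ norm at most $L$. Column $j$ of $K_t$ is feasible, and hence the minimiser satisfies $\|v\|_1\le L$ and $\|\Psi_tv-e_j\|_\infty\le2L\epsilon$. Multiplying by $K_t$ gives $\|v-K_te_j\|_\infty\le2L^2\epsilon$.

After thresholding, the support of $\widehat K_t$ is contained in that of $K_t$. Its entries are bounded by $L$, and their errors by $4L^2\epsilon$. A matrix with at most $q'$ nonzero entries in each row and column has operator norm at most $q'$ times its largest absolute entry.
\end{proof}

\section{Proofs}

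\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

\begin{proof}
Let $N\ge cn$ be the size of a subsample, $Y$ its data matrix, and $\widehat\Sigma=Y^\top Y/N$. For fixed vectors $a,v$, with probability at least $1-p^{-5}$,
\begin{equation}\label{eq:two}
|a^\top(\widehat\Sigma-\Sigma)v|\le C|a||v|\sqrt{\frac{\log p}{n}},
\qquad
|\widehat\Sigma v|\le C|v|\sqrt{1+\frac pn}.
\end{equation}
The first bound follows from (F2) and $N\ge C\log p$. For the second, use $|\widehat\Sigma v|\le\|Y\||Yv|/N$, together with $\|Y\|\le C(\sqrt N+\sqrt p)$ and $|Yv|\le C\sqrt N|v|$ from (F1).

Consider a product \eqref{eq:word} with fixed matrices $F_j$ of bounded operator norm. If its factors $\Sigma$ are replaced by independent $\widehat\Sigma_1,\dots,\widehat\Sigma_l$, it changes by
\[
\sum_{j=1}^l(F_0\Sigma\cdots\Sigma F_{j-1})\,(\widehat\Sigma_j-\Sigma)\,
(F_j\widehat\Sigma_{j+1}\cdots\widehat\Sigma_lF_l).
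\]
An entry of the $j$th term has the form $a^\top(\widehat\Sigma_j-\Sigma)v$, where $a$ is fixed and bounded and $v$ is independent of $\widehat\Sigma_j$. Applying the second bound in \eqref{eq:two} conditionally, from right to left, gives $|v|\le C(1+p/n)^{(l-j)/2}$. The first bound and a union bound now show that all entries change by at most $Cr_l$, with probability at least $1-Cp^{-3}$.

We prove by induction that $\|\widehat\Psi_t-\Psi_t\|_{\max}\le c_tr_{2^{t-1}}$ for suitable constants $c_t$. Condition on the folds before $t$, and suppose that the claim holds for all $u<t$. By Lemma \ref{lem:inv}, $\|\widehat K_u\|\le C$ and $\|\widehat K_u-K_u\|\le Cr_{2^{u-1}}$ for $u<t$. Only these $K_u$ occur in the expansion of $\Psi_t$. Since $r_d$ increases with $d$, replacing them by $\widehat K_u$ changes each product by at most $Cr_{2^{t-1}}$ in operator norm. By the preceding paragraph, replacing the factors $\Sigma$ adds an entrywise error of the same order. This determines $c_t$ and completes the induction.

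The same two replacements apply to the last fold. The expansion of $\Theta_{st}$ contains $K_u$ only for $u\le s$, and that of $\Gamma_{st}$ only for $u\le t-1$. In both cases $2^{u-1}$ is at most the order $d$, so the error is at most $Cr_d$. The total failure probability is at most $Cp^{-3}\le1/p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec}}\label{app:rec}

\begin{proof}
Let $d=2^{T-1}$, the largest order. For $p^{-1/3}\le\lambda\le1$ and large $p$,
\begin{equation}\label{eq:nstar}
(n^*)^d=\lambda^{-2}p^{d-1}\log p,\qquad \log p\le n^*\le p^{1-1/(4d)}.
\end{equation}
For $n\le p$ we have $r_d^2\le2^{d-1}\lambda^2(n^*/n)^d$, and $r_d$ decreases in $n$. A large constant in $n\ge Cn^*$ therefore makes $r_d/\lambda$ as small as we wish.

The formulas \eqref{eq:beta} involve boundedly many bounded entries. The eigenvalues of $\Psi_{\bS\bS}$ and the denominator are at least $1/\kappa$. So the formulas are uniformly Lipschitz in a fixed neighbourhood of the true entries. On the event of Theorem \ref{thm:est}, every $\widehat\beta$ is thus within $\lambda/4$ of its target. We work on this event.

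(II): By (A3)(i), an adjacent pair of $\D_\lambda$ has no separating set. Consider a non-adjacent pair. Label it so that $\tau(A)\le\tau(B)=t$ and $A$ is not a descendant of $B$ in $\D$. Take $\bS=\mathrm{pa}_\D(B)\cap\V_t$. Then $(A,B,\bS)$ is admissible, because $\D_\lambda$ keeps all within-tier edges. The set $\V_{<t}\cup\bS\cup\{A\}$ contains all parents and no descendants of $B$. Hence $\beta(A,B\mid\bS)=b_{AB}$, which has absolute value at most $\lambda/4$ and vanishes if $\tau(A)=t$. So $\bS$ is a separating set, and phase (II) returns the skeleton of $\D_\lambda$.

(III): Let $\langle A,W,B\rangle$ be unshielded with $\tau(W)=\max(\tau(A),\tau(B))$. Any separating set $\bS$ has $|\beta|\le3\lambda/4$. By (A3)(ii), $W\notin\bS$ exactly when the triple is a v-structure. Phase (IIIa) therefore treats these triples correctly. Every other v-structure consists of two cross-tier edges and is oriented in phase (IIIb).

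(IV): Meek's rules now give the tiered MPDAG of $\D_\lambda$, by the characterisation in Section \ref{sec:concepts}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

We first bound the information that passes along a hidden chain, and then place such chains in the tiers.

\paragraph{The chain experiment.}
Fix $k\ge0$ and positive integers $M\le m$. Let $R$ be a tridiagonal covariance matrix indexed by $0,\dots,k+1$, with $\|R-I\|\le1/2$, and put $\rho=R_{k,k+1}$. The parameters are signs $\sigma\in\{\pm1\}^M$ and $m\times M$ matrices $U_1,\dots,U_k$ with orthonormal columns.

To generate one observation, draw $h_0,\dots,h_{k+1}\in\mathbb R^M$ such that the $M$ \emph{chains} $(h_{0j},\dots,h_{k+1,j})$ are independent $\mathcal N(0,R)$ vectors. We observe the \emph{ends} $h_0$ and $\diag(\sigma)h_{k+1}$, and the \emph{blocks}
\[
Z_i=U_ih_i+(I-U_iU_i^\top)N_i\in\mathbb R^m,\qquad i=1,\dots,k,
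\]
where the $N_i$ are independent standard Gaussian vectors.

\begin{lemma}\label{lem:chain}
Draw $\sigma,U_1,\dots,U_k$ independently and uniformly, and then take $n$ independent observations. There are $c_0,C>0$, depending only on $k$, such that if $M^2n\le c_0m$, every estimator $\widehat\sigma$ satisfies
\[
\Pr(\widehat\sigma=\sigma)\le\frac1{20}+\left(\frac{1+\sqrt{1-e^{-J}}}{2}\right)^{M},
\qquad J=C\rho^2n\Bigl(\frac nm\Bigr)^k .
\]
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{n/m}$, so that $\eta M\le\sqrt{c_0}$. The constant $c_0$ is chosen last. For $k=0$ only Step 4 is needed.

Let $H_i$ be the $n\times M$ data matrix of $h_i$, and let $H=(H_0,\dots,H_{k+1})$. The data matrix of block $i$ can be written as $[H_i,N_i']O_i$, where $N_i'$ is standard Gaussian and $O_i$ is an independent uniform orthogonal matrix. Its $n\times n$ Gram matrix is
\[
G_i=H_iH_i^\top+W_i,
\]
where the $W_i$ are independent Wishart matrices with $m-M$ degrees of freedom, independent of $H$. Given $G=(G_1,\dots,G_k)$, the blocks are independent of $(H,\sigma)$, by rotation invariance. We may therefore assume that $\widehat\sigma$ is a randomised function of $G$, $H_0$ and $H_{k+1}\diag(\sigma)$. Note that $\sigma$ is independent of $(G,H)$. We show that the conditional law $\mu$ of $H$ given $G$ is nearly Gaussian.

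\emph{Step 1: typical Gram matrices.}
For $1\le i\le k$ put $Q_i=H_i^\top G_i^{-1}H_i$ and $Y_i=H_i^\top W_i^{-1}H_i$. The Woodbury identity gives $Q_i=I-(I+Y_i)^{-1}$. Let
\[
y_i=R_{ii}\,\Ex\tr W_i^{-1}=\frac{R_{ii}\,n}{m-M-n-1},\qquad \omega_i=\frac{y_i}{1+y_i}.
\]
Given $W_i$, the matrix $Y_i$ has mean $R_{ii}\tr(W_i^{-1})I$, and each entry has variance at most $C\tr W_i^{-2}$. By (F1), this is at most $Cn/m^2$ except with probability $2e^{-cm}$. By (F4), each diagonal entry of $W_i^{-1}$ has standard deviation at most $Cm^{-3/2}$. So the standard deviation of $\tr W_i^{-1}$ is at most $Cnm^{-3/2}\le C\sqrt n/m$. It follows that
\[
\|Q_i-\omega_iI\|_F\le\|Y_i-y_iI\|_F=O_P(M\sqrt n/m).
\]
Also $\|G_i/m-I\|=O_P(\eta)$, by (F1) and $\Ex\|H_i\|_F^2/m\le CM\eta^2$. Both bounds are uniform for small $c_0$.

Define $\xi_i=(m/\sqrt n)(Q_i-\omega_iI)$, and regard $\xi=(\xi_1,\dots,\xi_k)$ as a Euclidean vector. Choose a constant $L\ge1$ such that each of the events $\max_i\|G_i/m-I\|>L\eta$ and $|\xi|>LM$ has probability at most $1/100$. By Markov's inequality, $G$ satisfies
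\begin{equation}\label{eq:good}
\max_i\|G_i/m-I\|\le L\eta,\qquad \mu(|\xi|\le LM)\ge\tfrac12
\end{equation}
with probability at least $97/100$. Fix such a $G$.

\emph{Step 2: a Gaussian reference law.}
Put $a=(m-M-n-1)/2$. By (F4), the density of $\mu$ with respect to the marginal law of $H$ is proportional to
\[
\prod_{i=1}^k\det(I-Q_i)^a\,1\{Q_i\prec I\}\,\exp(\|H_i\|_F^2/2).
\]
Linearise $\log\det(I-Q_i)$ at $Q_i=\omega_iI$. With $E_i=(Q_i-\omega_iI)/(1-\omega_i)$, this gives
\[
\frac{d\mu}{d\nu}=\frac{w}{\Ex_\nu w},\qquad
w=\prod_{i=1}^k1\{E_i\prec I\}\exp\bigl(a\{\log\det(I-E_i)+\tr E_i\}\bigr).
\]
Here $\nu$ is the law under which the data of the $M$ chains are independent centred Gaussian vectors in $\mathbb R^{(k+2)n}$, with covariance matrix
\[
\widetilde R=(R^{-1}\otimes I_n+\Delta)^{-1},\qquad
\Delta=\diag(0,\Delta_1,\dots,\Delta_k,0),\qquad
\Delta_i=\frac{2a}{1-\omega_i}G_i^{-1}-I .
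\]
Since $2a/(1-\omega_i)=m(1+O(\eta))$, we have $\|\Delta\|\le C\eta$. In particular $\nu$ is well defined, and the eigenvalues of $\widetilde R$ lie in $[1/4,4]$.

The function $\log(1-x)+x$ is nonpositive for $x<1$, and it is at least $-x^2$ for $|x|\le1/2$. As $\omega_i\le1/2$, we obtain
\begin{equation}\label{eq:w}
0\le w\le1,\qquad w\ge\exp(-2\eta^2|\xi|^2)\quad\text{if }|\xi|\le m/(4\sqrt n).
\end{equation}
Outside this range $16\eta^2|\xi|^2\ge1$. Thus $1-w\le16\eta^2|\xi|^2$ everywhere.

\emph{Step 3: $\mu$ is close to $\nu$.}
Under $\nu$ the columns of $H_i$ are independent, centred and identically distributed. Hence $\Ex_\nu\xi_i=\alpha_iI$ with $|\alpha_i|\le C\sqrt n$, and each entry of $\xi_i$ has variance at most $C$ by (F2). Writing $z=|\Ex_\nu\xi|$, we have
\[
z\le C\sqrt{nM},\qquad \Ex_\nu|\xi-\Ex_\nu\xi|^2\le CM^2 .
\]
We claim that $z\le CM$. To prove this we may assume that $z\ge2LM$.

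The projection of $\xi$ on the direction of its mean is $\sum_i(\alpha_i/z)\tr\xi_i$, and $|\alpha_i|/z\le M^{-1/2}$. Up to an additive constant, the projection is a quadratic form in $(k+2)nM$ standard Gaussian variables, with operator norm at most $C/\sqrt{nM}$ and hence Frobenius norm at most $C$. On the event $|\xi|\le LM$ it deviates from its mean by at least $z/2$. Since $z\le C\sqrt{nM}$, (F2) gives
\[
\nu(|\xi|\le LM)\le2e^{-cz^2}.
\]
On the other hand, Chebyshev's inequality gives $\nu(|\xi|\le Cz)\ge1/2$. We have $Cz\le m/(4\sqrt n)$, because $z\sqrt n/m\le C\eta^2\sqrt M$ is small. So \eqref{eq:w} yields $\Ex_\nu w\ge\frac12e^{-C\eta^2z^2}$. Combining these bounds with \eqref{eq:good} and $w\le1$,
\[
\tfrac12\le\mu(|\xi|\le LM)\le4\exp\{-(c-C\eta^2)z^2\}.
\]
For small $c_0$ this forces $z\le C$, which proves the claim. Since $d\mu/d\nu\ge w$, we conclude that, for small $c_0$,
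\[
\TV(\mu,\nu)\le\Ex_\nu(1-w)\le16\eta^2\,\Ex_\nu|\xi|^2\le C\eta^2M^2\le2/100 .
\]

\emph{Step 4: the ends are nearly independent under $\nu$.}
With $\mathbf R=R\otimes I_n$ we have $\widetilde R=\sum_{l\ge0}(-\mathbf R\Delta)^l\mathbf R$. The matrix $\mathbf R$ is block tridiagonal, and $\Delta$ is block diagonal with last block zero. Therefore block $(0,k+1)$ of the $l$th term equals $\rho$ times block $(0,k)$ of $(-\mathbf R\Delta)^l$, and it vanishes for $l<k$. Summing the series gives
\[
\|\widetilde R_{0,k+1}\|\le C|\rho|\eta^k,\qquad \|\widetilde R_{0,k+1}\|_F^2\le C\rho^2n\eta^{2k}.
\]
Changing $\sigma_j$ only changes the sign of this block in the covariance matrix of the two observed ends of chain $j$. By (F3), the two laws have $\KL\le J$ and $\TV\le\sqrt{1-e^{-J}}$.

Under $\nu$ the chains and their signs are independent. So the largest probability of guessing all signs is $\{(1+\TV)/2\}^M$. Allowing for the failure of \eqref{eq:good} and for $\TV(\mu,\nu)$ adds at most $3/100+2/100$.
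\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Placing the chains.}
Let $d$ be the order of the target matrix, and put $k=d-1$, $m=\lfloor p/2^T\rfloor$ and $M=\lfloor p^{\gamma/3}\rfloor$. For an integer $x\ge1$, let $\phi(x)$ be one plus the number of times that 2 divides $x$. Assign tiers as follows, with block $Z_i$ in the tier of $h_i$:
\[
\begin{array}{c|ccc}
\text{target}&h_0&h_i\ (1\le i\le k)&h_{k+1}\\\hline
\Psi_t&t&\phi(i)&t\\
\Theta_{st}&s&\phi(i)&t\\
\Gamma_{st}&s=\phi(2^{s-1})&\phi(2^{s-1}+i)&t
\end{array}
\]
All blocks precede tier $t$, and in the second row they precede tier $s$. At most $km+2M\le p$ variables are used. Fill each tier up to size $p$ with independent standard normal variables.

Let $\theta>0$ be a small constant. Start with a chain indexed by $0,\dots,k$ that has unit variances and consecutive covariances $\theta$. Rescale its members $1,\dots,k$ so that each has conditional variance one given the members in earlier tiers. Append member $k+1$, with variance one and covariance $\rho\in(0,\theta]$ with member $k$. The resulting $R$ is tridiagonal, and $\|R-I\|\le C\theta$. The covariance matrix of the observed variables has only the eigenvalues of $R$ and the eigenvalue one. So (A1) holds for small $\theta$.

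If $x<x'$ and $\phi(x)=\phi(x')=u$, then $x+2^{u-1}$ lies strictly between them and has a larger value of $\phi$. Thus any two chain members in a common tier have a member of a later tier between them, except for the two ends in the first row. The parts of the chain on either side of that member are independent, since $R$ is tridiagonal. The two members therefore remain independent given the earlier tiers. Moreover, $Z_i$ has conditional covariance matrix $U_iU_i^\top+(I-U_iU_i^\top)=I$.

Hence every $\Psi_u$ is diagonal, apart from the entries that join the two ends of a chain in the first row. Successive regression along an ordering compatible with $\tau$ gives a DAG whose within-tier edges form a matching. The model therefore lies in $\M(\tau)$ for all $\sigma$ and $U_i$.

\emph{Part (a).}
Let $R_*$ be the submatrix of $R$ indexed by $0,\dots,k$. The cofactor formula gives
\begin{equation}\label{eq:delta}
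\delta:=(R_*^{-1})_{0k}=\frac{(-1)^k\prod_{i=0}^{k-1}R_{i,i+1}}{\det R_*}\ne0 .
\end{equation}
This constant does not depend on $\rho$, and $|\delta|\le2$. When $\sigma_jh_{k+1,j}$ is regressed on $h_{0j},\dots,h_{kj}$, the coefficient of $h_{0j}$ is $\sigma_j\rho\delta$. The other chains, the $N_i$ and the filling variables are independent of chain $j$. So the entry of $\Theta_{st}$ or $\Gamma_{st}$ at the ends of chain $j$ is $\sigma_j\rho\delta$. The entry of $\Psi_t$ is this number times $\Var(h_{0j}\mid h_{1j},\dots,h_{kj})\ge1/2$. An estimate with error below $\rho|\delta|/2$ therefore reveals $\sigma$.

Take $\rho=c\min(1,r_d)$. Since $n\le p^{1-\gamma}$, we have $M^2n/m\to0$. We also have $J\le Cc^2\log p\le\frac12\log M$ for small $c$. Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:fail}
\Pr(\widehat\sigma=\sigma)\le\tfrac1{20}+\bigl(1-\tfrac14e^{-J}\bigr)^M
\le\tfrac1{20}+e^{-\sqrt M/4}\le\tfrac1{10}
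\end{equation}
for large $p$. This is an average over models in $\M(\tau)$, which proves (a).

\emph{Part (b).}
Use the construction for $\Psi_T$, with $d=2^{T-1}$, $\gamma=1/(4d)$ and $\rho=\kappa^2\lambda/|\delta|$. We have $\rho\le\theta$ if $\lambda_0$ is small. Replace the ends of chain $j$ by
\begin{equation}\label{eq:shift}
X_{A_j}=h_{0j},\qquad X_{B_j}=\sigma_jh_{k+1,j}+\rho\delta\,h_{0j}.
\end{equation}
This is a known invertible transformation of the data, and (A1) still holds for small $\theta$. For all admissible $\bS$ we have $\beta(A_j,B_j\mid\bS)=(1+\sigma_j)\rho\delta$. Thus $A_j$ and $B_j$ are adjacent exactly when $\sigma_j=1$. In that case the coefficient has absolute value $2\kappa^2\lambda$. The reverse coefficient $\beta(B_j,A_j\mid\bS)$ differs by a ratio of conditional variances, so its absolute value is at least $2\lambda$.

The columns of the $U_i$ are uniform on the unit sphere. With probability $1-o(1)$, all their entries are therefore at most $\zeta=C\sqrt{\log p/p}$ in absolute value. Each matrix of cross-tier coefficients is a bounded multiple of some $U_i$ or $U_iU_{i'}^\top$. On that event its entries are at most $C\max(\zeta,M\zeta^2)<\lambda/4$ in absolute value, as $\lambda\ge p^{-1/3}$. Then $\D_\lambda$ is the matching $\{A_j\to B_j:\sigma_j=1\}$, case (ii) of (A3) does not occur, and the model lies in $\M_\lambda(\tau)$. Its tiered MPDAG determines $\sigma$.

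For $n\le cn^*$ and small $c$, \eqref{eq:nstar} gives $n\le p^{1-\gamma}$ and $J\le C(n/n^*)^d\log p\le\frac12\log M$. So \eqref{eq:fail} applies. Discarding the event of probability $o(1)$ leaves an average success probability of at most $1/5$ over models in $\M_\lambda(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coarse}}\label{app:coarse}

\begin{proof}
Constants may now depend on $\gamma$. Take the chain experiment with $k=\lceil1/\gamma\rceil$, $M=1$ and $m=\lfloor p/k\rfloor$. Let $R$ have unit diagonal and all consecutive covariances equal to a small constant $\theta$. Since $n(n/m)^k\to0$, Lemma \ref{lem:chain} shows that no rule finds $\sigma$ with probability above $11/20+o(1)$.

Put all blocks in the merged tier and the two ends at $A$ and $B$. All other variables are independent standard normal, and we omit them from the notation. We shall approximate this experiment by a mixture of models in which the merged tier splits into three tiers without internal edges.

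Let $U=\diag(U_1,\dots,U_k)$, a $km\times k$ matrix whose columns have disjoint supports. With probability $1-o(1)$, its entries are at most $\zeta=C\sqrt{\log p/p}$ in absolute value. Fix such a $U$, fix $\sigma$, and absorb $\sigma$ into $h_{k+1}$ and $R$. One observation has covariance matrix
\[
\Sigma_0=I+F(R-I)F^\top,\qquad F=\diag(1,U,1).
\]
Note that $n\zeta^2\to0$.

\emph{Step 1: a three-tier model for the hidden variables.}
Let $e=(1,1,1)^\top/\sqrt3$, and complete it to an orthogonal matrix $[e,E]$. Consider the map $L\mapsto LL^\top e$ on unit lower triangular $3\times3$ matrices. Its derivative at $I$ sends the three subdiagonal entries $(x,y,z)$ to $(x+y,\,x+z,\,y+z)/\sqrt3$, and is invertible. By the inverse function theorem, for each $\mu$ near one there is such a matrix $L(\mu)=I+O(|\mu-1|)$ with $L(\mu)L(\mu)^\top e=\mu e$.

Let $h=(h_1,\dots,h_k)^\top$, and let $\Cov(h)=\sum_j\mu_jf_jf_j^\top$ be a spectral decomposition. Put
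\[
\mathbf L=\sum_jL(\mu_j)\otimes f_jf_j^\top,\qquad
\Lambda=(E\otimes I)^\top\mathbf L\mathbf L^\top(E\otimes I).
\]
Then $\mathbf L\mathbf L^\top(e\otimes I)=(e\otimes I)\Cov(h)$ and $\|\Lambda-I\|\le C\theta$. Draw $h'\sim\mathcal N(0,\Lambda)$ independently of the chain, and set
\[
g=(e\otimes I)h+(E\otimes I)h'\in\mathbb R^{3k}.
\]
Its covariance matrix is $\mathbf L\mathbf L^\top$. The matrix $\mathbf L$ is block lower triangular with three identity blocks on its diagonal. So each of the three $k$-dimensional parts of $g$ has identity conditional covariance given the earlier parts.

\emph{Step 2: random tiers.}
Give the $km$ block variables independent uniform labels $\ell_x\in\{1,2,3\}$. Let $U^{(u)}$ be $\sqrt3\,U$ with the rows whose label is not $u$ set to zero, and let $\widetilde U=[U^{(1)},U^{(2)},U^{(3)}]$. The columns of $\widetilde U$ have disjoint supports. Their squared norms have mean one and variance at most $2\zeta^2$.

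Call $\ell$ \emph{regular} if all these squared norms lie in $[1/2,2]$, which has probability $1-O(\zeta^2)$. For regular $\ell$, let $\widehat U$ be $\widetilde U$ with normalised columns. Then $\Ex(\|\widehat U-\widetilde U\|_F\mid\ell\text{ regular})\le C\zeta$. Keep the ends of the chain, and replace the blocks by
\[
Z=\widehat Ug+(I-\widehat U\widehat U^\top)N,
\]
where $N$ is an independent standard Gaussian vector. Let $\Sigma_\ell$ be the covariance matrix of $(h_0,Z,h_{k+1})$. It satisfies $\|\Sigma_\ell-I\|\le C\theta$.

Put the variables with label $u$ in tier $s+u-1$. Use the remaining variables of the merged tier to fill each of the three tiers to size $p$; this is possible since $km\le p$. By Step 1, each of these tiers has identity conditional covariance given its past, and so has no internal edges.

Conditioning the ends on $Z$ is the same as conditioning them on $h$. Apply the transformation \eqref{eq:shift}, with $\rho=\theta$ and $\delta$ from \eqref{eq:delta}; it does not depend on $\sigma$, $U$ or $\ell$. Then $A$ and $B$ are adjacent exactly when $\sigma=1$, and in that case both regression coefficients have absolute value at least $2\theta|\delta|/\kappa^2$. All cross-tier coefficients are $O(\zeta)$, because the regressions depend on $Z$ only through $\widehat U^\top Z$, with bounded coefficients. Set $\lambda_\gamma=\theta|\delta|/\kappa^2$. For small $\theta$, fixed $\lambda\le\lambda_\gamma$ and large $p$, the transformed model belongs to $\M'_\lambda$.

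\emph{Step 3: the change cannot be detected.}
We compare the laws before the transformation \eqref{eq:shift}. With $\widehat F=\diag(1,\widehat U(e\otimes I),1)$ and $\widehat Y=\widehat U(E\otimes I)$, padded with zero rows at the two ends,
\[
\Sigma_\ell=I+\widehat F(R-I)\widehat F^\top+\widehat Y(\Lambda-I)\widehat Y^\top .
\]
Replace $\widehat U$ by $\widetilde U$ in this formula. Since $\widetilde U(e\otimes I)=U$, the result is
\[
\Sigma'_\ell=\Sigma_0+Y_\ell(\Lambda-I)Y_\ell^\top,\qquad Y_\ell=\widetilde U(E\otimes I),
\]
with the same padding. For regular $\ell$ we have $\|\Sigma'_\ell-I\|\le C\theta$ and $\|\Sigma_\ell-\Sigma'_\ell\|_F\le C\|\widehat U-\widetilde U\|_F$. By (F3), the mixtures of $\mathcal N(0,\Sigma_\ell)^{\otimes n}$ and of $\mathcal N(0,\Sigma'_\ell)^{\otimes n}$ over regular $\ell$ are within total variation distance $C\sqrt n\,\zeta=o(1)$.

Let $\ell'$ be an independent copy of $\ell$, and put $\Xi=Y_\ell^\top\Sigma_0^{-1}Y_{\ell'}$. If both labellings are regular, then $\|\Xi\|\le4$. For any square matrix $P$ with $\|P\|\le1/2$, the power series bounds $-\log\det(I-P)$ by twice the nuclear norm of $P$. By (F5), for small $\theta$, the $\chi^2$ divergence of the second mixture from $\mathcal N(0,\Sigma_0)^{\otimes n}$ therefore satisfies
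\begin{align*}
1+\chi^2
&=\Ex\Bigl[\det\bigl\{I-(\Lambda-I)\Xi(\Lambda-I)\Xi^\top\bigr\}^{-n/2}\Bigm|\ell,\ell'\text{ regular}\Bigr]\\
&\le(1+o(1))\,\Ex\bigl[\exp(n\|\Xi\|_F^2)\bigm|\ell'\text{ regular}\bigr].
\end{align*}
In the last expectation $\ell$ is unconditioned. The rows of $Y_\ell$ are then independent, with entries bounded by $\sqrt3\,\zeta$. They have mean zero, because the columns of $E$ sum to zero. For regular $\ell'$, the columns of $\Sigma_0^{-1}Y_{\ell'}$ have bounded norm. By Hoeffding's lemma, each of the $4k^2$ entries of $\Xi$ is thus conditionally sub-Gaussian with variance proxy $C\zeta^2$. Convexity gives
\[
\Ex\bigl[\exp(n\|\Xi\|_F^2)\bigm|\ell'\bigr]
\le\max_{i,j}\Ex\bigl[\exp(4k^2n\,\Xi_{ij}^2)\bigm|\ell'\bigr]
\le(1-Cn\zeta^2)^{-1/2}=1+o(1).
\]
Hence $\chi^2=o(1)$, uniformly in $\sigma$ and in the matrices $U$ under consideration.

Average over $U$. For each value of $\sigma$, the transformed data of the chain experiment are within total variation distance $o(1)$ of a mixture of models in $\M'_\lambda$. All these models have the same $\tau'$, and in each of them $A$ and $B$ are adjacent exactly when $\sigma=1$. Every procedure therefore has average error probability at least $9/20-o(1)$, which exceeds $2/5$ for large $p$.
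\end{proof}

\end{document}
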